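# Optimal Load Balancing in Bipartite Graphs of Iterated-Logarithmic Average Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing data or models on many servers is costly, so the bipartite graph joining job types to compatible servers should be sparse. Weng, Zhou and Srikant obtained asymptotically optimal mean response time at load $1-\beta$ with an average degree polynomial in $1/\beta$, and asked whether their bounds are tight. We determine how many edges are needed when jobs may wait before being assigned to a server.

Consider $L$ job types with known Poisson rates, $N$ exponential servers in fixed speed classes, and $\beta\le 1/2$. If $N\epsilon\min(\beta,\epsilon)$ is large enough, we construct a graph with $N\log^*(1/\beta)+O((L+N)/\epsilon)$ edges and a centralized policy whose mean response time is within $\epsilon$ of the minimum mean service time. For equal arrival rates, $L\ge N$ and small $\epsilon\ge\beta$, every graph and policy with this performance needs $N\log^*(1/\beta)+\Omega(L/\epsilon)$ edges. In the symmetric system with $L=N$, a fixed non-integer average degree $d>1$ and small $\beta$, the best mean response time has order $\ln^{(\lfloor d\rfloor-1)}(1/\beta)+1/(\beta N)$, where $\ln^{(j)}$ is the $j$-fold logarithm.

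## 1 Introduction

A request for a video or a trained model can only be handled by a server that stores it. A bipartite graph describes this restriction. Its left nodes, called ports, are job types, its right nodes are servers, and each edge is one stored copy. More edges allow faster responses but use more memory.

Weng, Zhou and Srikant [21] studied this tradeoff for servers of different speeds. They proved that Join-the-Fastest-of-the-Shortest-Queues (JFSQ) and Join-the-Fastest-of-the-Idle-Queues (JFIQ) are asymptotically optimal on well-connected graphs. At load $1-\beta$ and with buffers of constant size, their graphs have $\omega((L+N)\beta^{-2})$ edges for general arrival rates and $\omega((L+N)\beta^{-1}\ln\beta^{-1})$ edges for equal rates. They left open whether these numbers can be reduced.

Both policies look for an idle server at the moment a job arrives. Only about a $\beta$ fraction of the servers are idle, so this search needs degree of order $1/\beta$. A job could instead stay at its port until a server asks for it. This leads to the following question.

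*How fast must the number of edges grow with the load, if both the graph and the assignment policy can be designed?*

### 1.1 Main Contribution

First, we show that the load costs only $\log^*(1/\beta)$ edges per server, where $\log^*$ is the iterated logarithm. For arbitrary known arrival rates and a large enough system, $N\log^*(1/\beta)+O((L+N)/\epsilon)$ edges bring the mean response time within $\epsilon$ of the benchmark of [21], without blocking (Theorem 1). The construction keeps some jobs in nested reserves, which supply servers that would otherwise run out of work.

Second, we prove a matching lower bound over all graphs and policies, for equal arrival rates, $L\ge N$ and small $\epsilon\ge\beta$ (Theorem 2). The coefficient of $N\log^*(1/\beta)$ is exactly one. For such systems this gives a necessary and sufficient edge budget for asymptotic optimality when $\beta\to0$ and $\beta N\to\infty$ (Corollary 1).

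Third, we treat a fixed non-integer average degree in the symmetric system (Theorem 3). Apart from an unavoidable term $1/(\beta N)$, the best mean response time has order $1/\beta$ for degrees in $(1,2)$, order $\ln(1/\beta)$ in $(2,3)$, order $\ln\ln(1/\beta)$ in $(3,4)$, and so on.

Our policy is centralized and delays assignment, so these are not improved guarantees for JFSQ or JFIQ. Some change of policy class is necessary. With equal rates and blocking probability $O(\beta)$, dispatching on arrival needs $\Omega(L/\beta)$ edges for a small mean wait (Proposition 1).

### 1.2 Related Work

Connectivity conditions under which shortest-queue routing behaves as on a complete graph are given in [14, 16, 21]. Goldsztajn and Ferragut [7] show that a diverging degree is necessary for this behavior. Liu and Ying [12] identify the scale $1/\beta$ for zero waiting under power-of-$d$ choices. Proposition 1 is an elementary graph version of that obstruction, included for comparison.

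Our class of policies is that of Tsitsiklis and Xu [19]. At a fixed load, they obtain delay $O(\ln N/d)$ on expanders of degree $d\gg\ln N$. Their design also tolerates unknown arrival rates, which ours does not. In the opposite regime, with a fixed system and $\beta\to0$, about $L+N$ edges give complete resource pooling [17, 20]. That regime corresponds to the term $1/(\beta N)$ in Theorem 3.

The closest results we know for large systems at high load are logarithmic. Pooling a fixed fraction of the capacity gives delay of order $\ln(1/\beta)$ in the fluid limit [18]. Hellemans and Van Houdt [8] prove that late binding among $d$ random servers has mean-field waiting time asymptotic to $\ln(1/\beta)/(d-1)$. They also show that, for a random number of choices, only its mean enters this limit. These results suggest that bounded delay needs degree of order $\ln(1/\beta)$. We show that this is nearly correct for the maximum degree (Proposition 2), and far from correct for the average degree.

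Several ingredients are borrowed. Safety stocks that prevent idleness appear in [2, 10]. Overflow through successively smaller levels is used in hashing [3], and an iterated logarithm arises for a different reason in parallel balls-into-bins allocation [11]. Our base graph combines chains [9] with expanders [4]. We use an exponential potential as in [15], and a quadratic drift argument as in [5, 13, 21]. The main new steps are a nested Lyapunov function for the reserves, which needs no independence between queues, and a lower bound that forces a hierarchy of queue lengths in any sparse design.

## 2 Model

Let $G=(\mathcal L,\mathcal R,E)$ have $L$ ports and $N$ servers. Port $\ell$ receives an independent Poisson stream of rate $\lambda_\ell>0$. There are $N\alpha_m$ servers of type $m\in\{1,\dots,M\}$, with exponential service rates $\mu_1>\dots>\mu_M$. Write $\mu(r)$ for the rate of server $r$, and set
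$$\mu_\Sigma=\sum_r\mu(r),\qquad \lambda_\Sigma=\sum_\ell\lambda_\ell=(1-\beta)\mu_\Sigma .$$
We assume $0<\beta\le1/2$ throughout.

A *policy* decides when an idle server starts a waiting job from a neighboring port. It may use the whole past, randomize, and leave servers idle. It cannot see future arrivals or service times. Service is not interrupted and, except in Proposition 1, no job is blocked. We consider policies under which the system has a stationary version with a finite mean number of jobs. The stationary mean response time is denoted by $T$.

The benchmark of [21], there written $C^*/\lambda$, is
$$T^*=\min\Big\{\frac1{\lambda_\Sigma}\sum_m\frac{a_m}{\mu_m}:\ \sum_m a_m=\lambda_\Sigma,\ 0\le a_m\le N\alpha_m\mu_m\Big\}.$$
The throughputs of the server types are feasible in this program. Hence the mean service time under every policy is at least $T^*$.

### 2.1 State Representation

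In steady state, let $Q_\ell$ be the number of jobs from port $\ell$ in the system, and let $W_\ell$ be the number of them that are waiting. Let $I_r$ be the port served by $r$, with $I_r=0$ if $r$ is idle. Put $w_\ell=\mathbb E[Q_\ell]$ and $p_r=\mathbb P(I_r=0)$. Flow balance and Little's law give
$$\sum_r\mu(r)\mathbb P(I_r=\ell)=\lambda_\ell,\qquad \sum_r\mu(r)p_r=\beta\mu_\Sigma,\qquad \sum_\ell w_\ell=\lambda_\Sigma T.\tag{1}$$

**Notation.** Let $\tau=\mu_1/\mu_M$ and $\lambda_{\max}=\max_\ell\lambda_\ell$. Positive constants $c,C$ depend only on $(\alpha_m,\mu_m)_{m\le M}$ and may change between lines. Any further dependence is shown by a subscript. We write $f^{(j)}$ for the $j$-fold iterate of $f$, and $\log^*x=\min\{j\ge0:\ln^{(j)}x\le1\}$. For $x,y>0$,
$$\log^*x\le x,\qquad \log^*(xy)\le1+\log^*x+\log^*y.\tag{2}$$
The second inequality follows from $xy\le e^{\max(x,y)}$.

## 3 Main Results

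### 3.1 Bounds on the Number of Edges

We begin with the limitation of dispatching on arrival. The proof is in the appendix.

**Proposition 1.** *Suppose that the arrival rates are equal, and that each arriving job is immediately either blocked or placed in the first-come-first-served buffer of a neighbor. If the blocking probability $p_B$ is at most $1/4$ and admitted jobs have mean waiting time at most $1/(4\mu_1)$, then $|E|\ge L/(32(\beta+p_B))$.*

Delayed assignment removes almost all of this dependence on the load.

**Theorem 1.** *There is a constant $C$ with the following property. Let the arrival rates be arbitrary, let $\epsilon\in(0,1]$, and suppose that $N\epsilon\min(\beta,\epsilon)\ge C$. Then some graph and policy satisfy*
$$T\le T^*+\epsilon,\qquad |E|\le N\log^*\frac1\beta+C\,\frac{L+N}{\epsilon}.$$

**Theorem 2.** *For every graph and every policy, the following hold.*

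*(i) For arbitrary arrival rates,*
$$|E|\ge N\Big(\log^*\frac1\beta-\log^*(\lambda_{\max}T)-C\Big).$$

*(ii) If the arrival rates are equal, $L\ge N$, and $T\le T^*+\epsilon$ with $\epsilon\in(0,1]$, then*
$$|E|\ge N\log^*\frac1\beta+c\,\frac{L}{\epsilon+\beta}-CN.$$

Suppose that the rates are equal, $L\ge N$, $\beta\le\epsilon\le c$ and $N\epsilon\beta\ge C$. The two theorems then show that the least number of edges allowing $T\le T^*+\epsilon$ is
$$N\log^*(1/\beta)+\Theta(L/\epsilon).$$

### 3.2 Asymptotic Optimality

Let $N\to\infty$ with $(\alpha_m,\mu_m)$ fixed. Following [21], call a sequence of graphs and policies *asymptotically optimal* if $T-T^*\to0$.

**Corollary 1.** *Suppose that the arrival rates are equal, $L_N\ge N$, $\beta_N\to0$ and $\beta_NN\to\infty$. An asymptotically optimal sequence with at most $e_N$ edges for all large $N$ exists if and only if*
$$\frac{e_N-N\log^*(1/\beta_N)}{L_N}\longrightarrow\infty .$$

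The proof is in the appendix. The range of loads includes $\beta_N=N^{-a}$ for every $a\in(0,1)$, compared with $a<1/2$ in [21].

### 3.3 Graphs of Bounded Average Degree

The *symmetric system* has $N$ servers of rate $1$ and $N$ ports of rate $1-\beta$. Let $T_d$ be the infimum of $T$ over all policies and all graphs with at most $dN$ edges.

**Theorem 3.** *Fix a non-integer $d>1$. There is $\beta_d>0$ such that, in the symmetric system, for all $\beta\le\beta_d$ and all $N$,*
$$c_d\Big(\ln^{(\lfloor d\rfloor-1)}\frac1\beta+\frac1{\beta N}\Big)\le T_d\le C_d\Big(\ln^{(\lfloor d\rfloor-1)}\frac1\beta+\frac1{\beta N}\Big).$$

For $d>3$, our graphs contain a few ports of large degree. Nodes of large degree cannot be avoided.

**Proposition 2.** *In the symmetric system, if every node has degree at most $D$, then every policy satisfies*
$$T\ge\frac{\ln(1/(2\beta))}{2D\ln(1+D)}.$$

## 4 Proof of the Upper Bounds

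### 4.1 Proof Sketch

At load $1-\beta$, a server that asks for work must almost always find some. Suppose it draws from a queue that is steered toward length $q$. This queue is empty with probability exponentially small in $q$. Without further help, $q$ must therefore have order $\ln(1/\beta)$.

We keep $q$ small and give the server one more edge, to a port that holds a reserve of jobs. The server rarely needs this reserve, so exponentially many servers can share it. The reserve can then be exponentially larger than $q$ while adding little to the number of jobs per server. Its own failures are covered by a still larger reserve, and so on. After about $\log^*(1/\beta)$ levels the failure rate is below $\beta$.

The difficulty is that failures come in bursts and different queues are dependent. Lemma 3 handles both issues with a drift inequality that keeps its form from one level to the next.

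### 4.2 The Reserve System

We first study an abstract system with $n$ arrival *streams* and $n$ server *pools*, both indexed by $\{1,\dots,n\}$.

A bipartite graph between streams and pools is *$\gamma$-flexible* if the following holds. For each $z\in[-\gamma,\gamma]^n$ with $\sum_i z_i=0$, there is a stochastic routing matrix supported on the graph whose column for pool $i$ sums to $1+z_i$.

**Lemma 1.** *There is an absolute constant $d_0$ with the following property. For each $\eta\in(0,1]$ there is $\gamma\in(0,1]$ such that, for every $n$, some $\gamma$-flexible graph has at most $(2+\eta)n$ edges and stream degrees at most $d_0$.*

The proof is in the appendix. Fix such a graph.

**Parameters.** Let $\theta=\gamma/100$, $\beta_0\in(0,\theta]$ and $\rho=1-\beta_0$. Let $k\ge0$ be an integer such that
$$x_0:=\ln^{(k+1)}(1/\beta_0)\ge1 .$$
Put $x_{j+1}=e^{x_j}$, so that $x_{k+1}=1/\beta_0$. Then $x_{j+1}\ge2x_j$, and $x_j\ge\max(e,2^j)$ for $j\ge1$. With $A=3+\ln(32/\theta^2)$, define
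$$q_j=\lceil 2Ax_j/\theta\rceil,\qquad \delta_j=e^{-\theta q_j/2}\le x_{j+1}^{-A},\qquad \kappa_j=\theta^2\,2^{-j}/8 .$$
Let $b_0=1$. For $1\le j\le k$, let $b_j$ be the power of two in $[x_j^2,2x_j^2)$. These choices give
$$2b_j\delta_{j-1}\le4e^{3-A}/x_j\le\kappa_j\quad(1\le j\le k),\qquad \delta_k\le e^{1-A}\beta_0\le\theta\beta_0/4.\tag{3}$$

**Stores.** For each level $j\in\{0,\dots,k\}$, divide the pools into consecutive blocks of size $b_j$, allowing the last block to be shorter. Each block has a *store* $v$ containing $X_v$ waiting jobs. Let $|v|$ be the size of its block, and put $q_v=q_j$. The blocks are nested, so the stores form a forest.

The level-0 store of pool $i$ is its queue, whose length $X_i$ is unbounded. A store of level $j\ge1$ is a *reserve* and holds at most $q_j$ jobs. One stream whose index lies in the block of a reserve is designated as its *donor*.

Since $\sum_{j\ge1}1/x_j\le1$ and $\sum_{j\le k}x_j\le1/\beta_0$,
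$$S:=\sum_v q_v\le nq_0+\sum_{j=1}^kq_j\Big(\frac n{x_j^2}+1\Big)\le C_\gamma\Big(nx_0+\frac1{\beta_0}\Big).\tag{4}$$

**Policy.** A hat denotes an average over the $n$ pools. Pool $i$ is *low* if $X_i<q_0$, and *high* if $X_i>q_0+2\hat X$. Set $\sigma_i=1$ for low pools, $\sigma_i=-1$ for high pools, and $\sigma_i=0$ otherwise. Put $z_i=\gamma(\sigma_i-\hat\sigma)/2$. There is a *shortage* when more than $3n/4$ pools are low.

- Each stream is Poisson with rate $\rho$. Each job independently receives label $j\in\{1,\dots,k\}$ with probability $\theta2^{-j}$, and otherwise has no label.
- A job with label $j$ from the donor of a level-$j$ reserve enters that reserve if there is room. Every other job is sent to a pool queue by the routing matrix for $z$.
- Each pool issues requests at rate $1$, except that low pools issue none during a shortage. A request removes one job from the first nonempty store on the path from the pool to its root. If all these stores are empty, the request *fails*.

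Let $u_i$ be the current rate at which jobs enter pool $i$. Reserves take at most a $\theta$ fraction of any stream, so $(1-\theta)^2(1+z_i)\le u_i\le1+z_i$. At most $n/2$ pools are high, so high pools have $z_i\le-\gamma/4$. Low pools always have $z_i\ge0$, and have $z_i\ge\gamma/8$ outside a shortage. Therefore
$$\begin{gathered}u_i\le2,\qquad (1-2\theta)n\le\textstyle\sum_iu_i\le n,\qquad u_i\le1-25\theta\ \text{ if $i$ is high},\\ u_i\ge1/2\ \text{ if $i$ is low},\qquad u_i\ge1+10\theta\ \text{ if $i$ is low and there is no shortage}.\end{gathered}\tag{5}$$

The next three subsections prove the following bound on $Z=\sum_vX_v$.

**Lemma 2.** *The reserve system has a stationary distribution with $\mathbb E[Z]\le C_\gamma(nx_0+1/\beta_0)$. The constant depends only on $\gamma$.*

### 4.3 Bound for the Failed Requests

An *event* $\omega$ is either an arrival into a specified store or a request from a specified pool. Let $\nu(\omega)$ be its rate in the current state, and let $\Delta_\omega f$ be the change it causes in a function $f$. The generator is $\mathcal Gf=\sum_\omega\nu(\omega)\Delta_\omega f$.

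Let $D_v=(q_v-X_v)^+$. Starting from level 0, define for each store $v$ of level $j$
$$Y_v=\theta D_v+\sum_{v'\text{ child of }v}U_{v'},\qquad U_v=\ln\big(1+\delta_je^{Y_v}\big).$$
Let $U=\theta^{-1}\sum_{v\text{ of level }k}U_v$, and let $F$ be the current rate of failed requests.

**Lemma 3.** *In every state, $\mathcal GU+F\le\beta_0n/2$ and $0\le U\le2S$. Each event changes $U$ by at most $1$.*

*Proof.* Set $o_v(\omega)=1$ if $\omega$ is a request from the block of $v$ that finds every store on its path empty, up to and including $v$. Set $o_v(\omega)=0$ otherwise. Define
$$H_vf=\sum_\omega\nu(\omega)\big(e^{\Delta_\omega f+\theta o_v(\omega)}-1\big).$$
We prove by induction on the level $j$ of $v$ that, in every state,
$$H_vY_v\le-\kappa_j+e^{-Y_v},\tag{6}$$
$$H_vU_v\le-\kappa_j(1-e^{-U_v})+2|v|\delta_j.\tag{7}$$
We use $e^\theta\le1+2\theta$ and $1-e^{-\theta}\ge\theta/2$.

*Step 1: (6) holds at level 0.* Let $v$ be the queue of pool $i$. If $i$ is not low, then $Y_v=0$ and $H_vY_v\le e^\theta-1\le1-\kappa_0$.

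If $i$ is low, an arrival to $i$ has exponent $-\theta$. A request from $i$ has exponent $\theta$, because it either raises $D_v$ or has $o_v=1$. Outside a shortage, (5) gives
$$H_vY_v=-(1-e^{-\theta})(u_i-e^\theta)\le-4\theta^2 .$$
During a shortage, $H_vY_v=-u_i(1-e^{-\theta})\le-\theta/4$. Both bounds are at most $-\kappa_0$.

*Step 2: (6) implies (7).* Put $\zeta=\delta_je^{Y_v}$, so that $\zeta/(1+\zeta)=1-e^{-U_v}$. Every event satisfies the identity
$$e^{\Delta U_v+\theta o_v}-1=\frac{\zeta}{1+\zeta}\big(e^{\Delta Y_v+\theta o_v}-1\big)+\frac{e^{\theta o_v}-1}{1+\zeta}.$$
By (6), the first term contributes at most $-\kappa_j(1-e^{-U_v})+\delta_j$ to $H_vU_v$.

The second term is nonzero only if $o_v=1$. In that case $X_v=0$, so $\zeta\ge\delta_je^{\theta q_j}=1/\delta_j$. Such events have total rate at most $|v|$, and thus contribute at most $|v|\delta_j$. This proves (7).

*Step 3: (7) at level $j-1$ implies (6) at level $j$.* Consider an arrival into, or a request from, the subtree of a child $v'$ of $v$. It leaves the potentials of the other children unchanged. It also satisfies $\Delta D_v+o_v=o_{v'}$, since a request that passes $v'$ either takes a job from $v$ or passes $v$. Hence
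$$\Delta Y_v+\theta o_v=\Delta U_{v'}+\theta o_{v'} .$$
The only other events that contribute to $H_vY_v$ are arrivals into $v$ itself. It follows that
$$H_vY_v=\sum_{v'}H_{v'}U_{v'}-\rho\,\theta2^{-j}(1-e^{-\theta})\mathbf 1\{D_v>0\}.$$
The coefficient of the indicator is at least $2\kappa_j=\kappa_{j-1}$, and $\mathbf 1\{D_v>0\}\ge1-e^{-\theta D_v}$. Now use (7), (3), and the subadditivity of $1-e^{-x}$ on $[0,\infty)$:
$$H_vY_v\le2b_j\delta_{j-1}-2\kappa_j\Big[1-e^{-\theta D_v}+\sum_{v'}(1-e^{-U_{v'}})\Big]\le\kappa_j-2\kappa_j(1-e^{-Y_v}).$$
Since $2\kappa_j\le1$, this gives (6) and completes the induction.

Sum (7) over the roots and use $e^x-1\ge x$. By (3),
$$\theta(\mathcal GU+F)\le2n\delta_k\le\theta\beta_0n/2 .$$
Next, $U_v\le Y_v+1$ and $\theta q_v\ge1$ give $\theta U\le\sum_v(\theta D_v+1)\le2\theta S$. Finally, an event changes at most one $D_v$, by at most one, and each map $Y_v\mapsto U_v$ is 1-Lipschitz. Hence $|\Delta U|\le1$. ∎

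### 4.4 Bound for the Long Queues

We next show that the pool queues seldom exceed twice their average by much. Put
$$y_i=X_i-q_0-2\hat X,\qquad \Psi_a=\sum_ie^{ay_i},\qquad P=(\Psi_\theta-n/\theta^2)^+ .$$
We will use the elementary inequality
$$((x+h)^+)^2\le(x^+)^2+2x^+h+h^2.\tag{8}$$

**Lemma 4.** *In every state, $\mathcal G(P^2+120\Psi_{2\theta})\le120n-2\theta^2P^2$.*

*Proof.* Changes of $X_i$ occur at rate at most $3$ and move $y_i$ by at most $1$. If $n\ge2$, changes of the other pool queues occur at total rate at most $2n$ and move $y_i$ by $2/n$. Thus $|\Delta y_i|\le1$ and $\sum_\omega\nu(\omega)(\Delta_\omega y_i)^2\le7$.

By (5), $\mathcal G\hat X\ge-2\theta$, so $\mathcal Gy_i\le3$. A high pool loses jobs at rate $1$, so it has $\mathcal Gy_i\le-21\theta$.

Let $a\in\{\theta,2\theta\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathcal Ge^{ay_i}\le e^{ay_i}(a\,\mathcal Gy_i+7a^2).$$
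For a high pool the right side is at most $-\theta^2e^{ay_i}$. For any other pool $e^{ay_i}\le1$, and the right side is at most $7\theta\le1-\theta^2e^{ay_i}$. Summing over pools gives
$$\mathcal G\Psi_a\le n-\theta^2\Psi_a.\tag{9}$$

A change of $X_i$ moves $\Psi_\theta$ by at most $2\theta e^{\theta y_i}+4\theta\Psi_\theta/n$. Since $\Psi_\theta^2\le n\Psi_{2\theta}$,
$$\sum_\omega\nu(\omega)(\Delta_\omega\Psi_\theta)^2\le3\sum_i\Big(8\theta^2e^{2\theta y_i}+\frac{32\theta^2\Psi_\theta^2}{n^2}\Big)\le120\theta^2\Psi_{2\theta}.$$
Now (8) and (9) give $\mathcal GP^2\le-2\theta^2P^2+120\theta^2\Psi_{2\theta}$. Adding $120$ times (9) with $a=2\theta$ proves the lemma. ∎

### 4.5 Proof of Lemma 2

Outside a shortage, requests are issued at rate $n$. Hence $\mathcal GZ\le-\beta_0n+F+n\mathbf 1\{\text{shortage}\}$, and Lemma 3 gives
$$\mathcal G(Z+U)\le-\beta_0n/2+n\mathbf 1\{\text{shortage}\}.\tag{10}$$

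Suppose there is a shortage. Fewer than $n/4$ pools have $X_i\ge q_0$, and each of them has $X_i\le q_0+2\hat X+e^{\theta y_i}/\theta$. Thus
$$n\hat X\le nq_0+n\hat X/2+\Psi_\theta/\theta .$$
Adding the reserves and $U$ gives $Z+U\le4S+2\Psi_\theta/\theta$. We also have $\Psi_\theta\le n/\theta^2+P\le2n/\theta^2+P^2/n$. Therefore the function
$$R=(Z+U-4S-4n/\theta^3)^+$$
satisfies $R\le2P^2/(\theta n)$ during a shortage.

Events occur at total rate at most $2n$ and change $Z+U$ by at most $2$. By (8) and (10), in every state,
$$\mathcal GR^2\le-\beta_0nR+4P^2/\theta+8n .$$
Let $V=R^2+2\theta^{-3}(P^2+120\Psi_{2\theta})$. Lemma 4 cancels the term in $P^2$, leaving
$$\mathcal GV\le-\beta_0nR+248n/\theta^3.\tag{11}$$

We use the following standard form of the Foster–Lyapunov criterion (see [6] for the moment bound). Suppose a countable Markov chain with bounded total jump rate satisfies $\mathcal GV\le K-f$, where $V,f\ge0$ and $f$ has finite sublevel sets. Then it has a stationary distribution with $\mathbb E[f]\le K$.

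Since $U\ge0$, the sublevel sets of $R$ are finite. Thus $\mathbb E[R]\le248/(\theta^3\beta_0)$. The lemma follows from $Z\le R+4S+4n/\theta^3$ and (4). ∎

### 4.6 The Graph and the Proofs of the Upper Bounds

We now realize the reserve system in the model of Section 2.

**Lemma 5.** *Let each pool consist of $g$ servers of rate $\mu$. Let stream $i$ have rate $\rho g\mu$ and be the superposition of $s_i$ Poisson pieces. Suppose that each piece comes from a single port and that all pieces are independent. Then the bound of Lemma 2 on the mean number of waiting jobs is attained on a graph with at most*
$$kgn+(d_0+1)\,g\sum_is_i$$
*edges. If $g=1$ and every $s_i=1$, then $(2+\eta+k)n$ edges suffice.*

*Proof.* Give each server a clock of rate $\mu$. When the server is busy, the next ring is its service completion. When it is idle, the policy simulates the clock. At each ring the server issues a request for its pool, unless that pool is low during a shortage. It serves the job obtained, and otherwise stays idle until the next ring.

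In each block, choose as donor a stream with the fewest pieces. Arrange the pieces of each stream along $[0,1]$ in decreasing order of rate, with lengths proportional to their rates. Give each job a uniform point in the interval of its piece. The job has label $j$ if this point lies in $(\theta2^{-j},\theta2^{1-j}]$.

The store contents now evolve as the reserve system, with time sped up by $g\mu$. Recording also the ports of the jobs and the states of the servers gives a Markov chain with finitely many states for each vector $(X_v)$. So (11) and the resulting bound apply to this chain too.

For each edge of the flexible graph, join all ports of the stream to all servers of the pool. This takes at most $d_0g\sum_is_i$ edges.

In a stream with $s$ pieces, the first $\lceil ts\rceil$ pieces cover $[0,t]$. Its jobs with label $j$ therefore come from at most $\lceil\theta2^{1-j}s\rceil$ ports. For each level-$j$ reserve, join these ports of its donor to all servers in its block. By the choice of donors, level $j$ takes at most $gn+g\theta2^{1-j}\sum_is_i$ edges. Summing over $j$ gives the first count.

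If $g=1$ and every $s_i=1$, the flexible graph takes at most $(2+\eta)n$ edges and each level takes at most $n$. ∎

*Proof of Theorem 1.* It suffices to prove $T\le T^*+C\epsilon$, since we can then rescale $\epsilon$. Take $\eta=1$, so that $\gamma$ and $\theta$ are absolute constants. Put
$$\beta_1=\min(\beta,\epsilon,\theta),\qquad \beta_0=\beta_1/2,\qquad g=\lceil1/\epsilon\rceil,\qquad k=\log^*(1/\beta_0)-2 .$$
Then $k\ge0$ and $x_0\in(1,e]$. Since $1/\beta_0\le2/(\beta\theta\epsilon)$, (2) gives $k\le\log^*(1/\beta)+C/\epsilon$. The assumption on $N$ ensures that $1/\beta_0\le\epsilon N$ and that $g\le\beta_0N\alpha_m$ for all $m$.

We run a separate reserve system for each type $m$, with $n_m=\lfloor N\alpha_m/g\rfloor$ pools of $g$ servers. Its streams have total rate
$$(1-\beta_0)gn_m\mu_m\ge(1-\beta_1)N\alpha_m\mu_m .$$
These rates sum to at least $\lambda_\Sigma$. Let $(a_m^*)$ attain $T^*$. Assign traffic $(1-\beta_1)a_m^*$ to type $m$, and place the remaining traffic $\beta_1\lambda_\Sigma$ wherever there is room. The mean service time is then at most $T^*+\beta_1/\mu_M$.

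To form the streams, lay the port rates consecutively along a line. Cut the line into at most $\sum_mn_m\le N/g$ intervals according to this assignment, one for each stream that receives traffic. This produces at most $L+N/g$ pieces, which are realized by independent thinning.

Fill each stream up to its prescribed rate with at most one piece of fictitious jobs. A server that takes a fictitious job stays idle until its next ring. The total number of pieces is at most $L+2N/g$, so Lemma 5 gives
$$|E|\le kN+(d_0+1)(gL+2N)\le N\log^*(1/\beta)+C(L+N)/\epsilon .$$
The mean number of waiting jobs is at most $C\sum_m(n_m+1/\beta_0)\le C\epsilon N$. Since $\lambda_\Sigma\ge N\mu_M/2$, the mean waiting time is at most $C\epsilon$. ∎

*Proof of the upper bound in Theorem 3.* For $1<d<2$, a perfect matching gives $T=1/\beta$.

For $d>2$, take $n=N$, $g=1$, $\beta_0=\beta$, $\eta=d-\lfloor d\rfloor$ and $k=\lfloor d\rfloor-2$, with one port per stream. For small $\beta$ we have $\beta\le\theta$ and $x_0=\ln^{(\lfloor d\rfloor-1)}(1/\beta)\ge1$. Lemma 5 uses at most $dN$ edges and gives $T\le1+C_d(x_0+1/(\beta N))$. ∎

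## 5 Proof of the Lower Bounds

**Proof Sketch.** A set of ports holding about $x$ jobs leaves a server without work with probability roughly exponential in $-x$, or more. The server must then idle or turn to a longer queue. Both must be rare, since the load is high and ports with long queues carry little traffic. The mean queue lengths around a typical server must therefore climb toward $1/\beta$, and each further neighbor gains at most about one exponential.

### 5.1 Bound for a Single Server

For a set $\mathcal A$ of ports, write $\lambda(\mathcal A)=\sum_{\ell\in\mathcal A}\lambda_\ell$ and $w(\mathcal A)=\sum_{\ell\in\mathcal A}w_\ell$.

**Lemma 6.** *For every server $r$ and every set $\mathcal A$ of ports,*
$$\mathbb P(I_r\notin\mathcal A)\ge\tfrac12\big(1+\lambda(\mathcal A)/\mu(r)\big)^{-2w(\mathcal A)} .$$

*Proof.* Let $Q=\sum_{\ell\in\mathcal A}Q_\ell$, $p=\mathbb P(I_r\notin\mathcal A)$ and $a=\lambda(\mathcal A)/\mu(r)$. In steady state, $Q$ crosses from $i$ to $i+1$ as often as it crosses back. Therefore
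$$\mathbb P(Q=i+1,\ I_r\in\mathcal A)\le a\,\mathbb P(Q=i).$$
Since $Q=0$ implies $I_r\notin\mathcal A$, we have $\mathbb P(Q=0)\le p$. Summing over $i\le j$ gives $\mathbb P(Q\le j+1)\le p+a\,\mathbb P(Q\le j)$. By induction, $\mathbb P(Q\le j)\le p(1+a)^j$. For $j=\lfloor2w(\mathcal A)\rfloor$, the left side is at least $1/2$ by Markov's inequality. ∎

*Proof of Proposition 2.* Apply Lemma 6 with $\mathcal A=\mathcal N(r)$, the neighborhood of $r$. This gives $p_r\ge\frac12(1+D)^{-2w(\mathcal N(r))}$. The average of $w(\mathcal N(r))$ over the servers is at most $DT$. By (1) and Jensen's inequality, $\beta\ge\frac12(1+D)^{-2DT}$. ∎

For general graphs, assign to server $r$ the cost
$$\xi_r=\frac{p_r}\beta+\sum_\ell w_\ell\,\mathbb P(I_r=\ell).$$
By (1), $\sum_r\mu(r)\xi_r=\mu_\Sigma+\sum_\ell\lambda_\ell w_\ell$. Hence
$$\frac1N\sum_r\xi_r\le\tau(1+\lambda_{\max}T).\tag{12}$$

Fix a threshold $b\ge0$. Call port $\ell$ *light* if $w_\ell\le b$, and *heavy* otherwise. Let $d_r^-$ and $d_r^+$ count the light and heavy neighbors of $r$, and put $E^\pm=\sum_rd_r^\pm$. Define
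$$\phi_r(t)=t+2\xi_r\Big(1+\min\Big\{\tau t,\ \frac{\lambda(\mathcal N(r))}{\mu(r)}\Big\}\Big)^{2t}.$$

**Lemma 7.** *If $t\ge b\,d_r^-$, then $\phi_r^{(d_r^++1)}(t)\ge1/\beta$.*

*Proof.* Let $t_j=\phi_r^{(j)}(t)$, a nondecreasing sequence, and suppose that $t_{d_r^++1}<1/\beta$. Order the heavy neighbors of $r$ by increasing $w_\ell$. Let $\mathcal A_j$ consist of all light neighbors and the first $j$ heavy ones. Then $w(\mathcal A_0)\le t_0$.

Assume that $w(\mathcal A_j)\le t_j$ for some $j\le d_r^+$. Let $w'$ be the value of $w_\ell$ at the next heavy neighbor, with $w'=\infty$ if there is none. When $I_r\notin\mathcal A_j$, the server is idle or serves a port with $w_\ell\ge w'$. So
$$\xi_r\ge\mathbb P(I_r\notin\mathcal A_j)\min(w',1/\beta).$$
By (1), $\lambda_\ell\le\mu_1w_\ell$, and thus $\lambda(\mathcal A_j)/\mu(r)\le\tau t_j$. Lemma 6 now gives
$$\min(w',1/\beta)\le t_{j+1}-t_j<1/\beta .$$
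Hence $w'\le t_{j+1}-t_j$. For $j<d_r^+$ this proves $w(\mathcal A_{j+1})\le t_{j+1}$. For $j=d_r^+$ it is a contradiction. ∎

### 5.2 Proof of Theorem 2

Let $y_r=b\,d_r^-+\xi_r+\tau+2$. For $t\ge y_r$, the inequality $1+t^2\le e^t$ gives
$$\phi_r(t)\le3te^{2t^2}\le e^{3t^2},\qquad\text{and so}\qquad 7\phi_r(t)^2\le e^{7t^2}.$$
By Lemma 7,
$$1/\beta\le\exp^{(d_r^++1)}(7y_r^2)\le\exp^{(d_r^++3)}(y_r).$$
Thus $d_r^+\ge\log^*(1/\beta)-\log^*y_r-3$.

By (12), the average of the $y_r$ is at most
$$y:=bE^-/N+\tau(2+\lambda_{\max}T)+2 .$$
By (2), $\log^*y_r\le1+\log^*y+y_r/y$. Summing over the servers gives
$$E^+\ge N\big(\log^*(1/\beta)-\log^*y-5\big).\tag{13}$$

*Part (i).* Take $b=0$. Then $y\le5\tau\max(1,\lambda_{\max}T)$, and the claim follows from (13) and (2).

*Part (ii).* Every port has rate $\lambda_0=\lambda_\Sigma/L\le\mu_1$, and $T\le1/\mu_M+1$. Take $b=4\mu_1+\tau$. By (2),
$$\log^*y\le1+\log^*(2b)+\frac y{2b}\le\frac{E^-}{2N}+C .$$
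So (13) gives
$$|E|=E^++E^-\ge N\log^*(1/\beta)+E^-/2-CN.\tag{14}$$

It remains to bound $E^-$. Let $f_{\ell r}$ be the rate at which server $r$ starts jobs of port $\ell$. Such a job either was waiting at the preceding completion of $r$, or arrived while $r$ was idle. Each completion and each arrival accounts for at most one start. Hence
$$f_{\ell r}\le\mu_1\mathbb E[W_\ell]+\lambda_0p_r.\tag{15}$$

The mean service time is at least $T^*$, so $\sum_\ell\mathbb E[W_\ell]\le\epsilon\lambda_\Sigma$. Discard the ports with $\mathbb E[W_\ell]>4\epsilon\lambda_0$, which carry traffic at most $\lambda_\Sigma/4$. Every remaining port is light, because $w_\ell\le4\epsilon\lambda_0+\lambda_0/\mu_M\le b$.

Discard also the servers with $p_r>8\beta$. By (1), their total service rate is at most $\mu_\Sigma/8\le\lambda_\Sigma/4$.

The remaining edges carry traffic at least $\lambda_0L/2$. By (15), each carries at most $\lambda_0(4\mu_1\epsilon+8\beta)$. Therefore $E^-\ge L/(8\mu_1\epsilon+16\beta)$, and (14) completes the proof. ∎

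### 5.3 Proof of the Lower Bound in Theorem 3

Let $Q$ be either the total number of jobs, or the number of jobs of a port of degree one. In both cases, level crossing gives $(1-\beta)\mathbb P(Q=i)\le\mathbb P(Q=i+1)$. Multiplying by $i+1$ and summing yields
$$\mathbb E[Q]\ge(1-\beta)/\beta.\tag{16}$$
Applied to the total, this shows that $T\ge1/(\beta N)$.

Write $d=j+2-\eta$, where $j=\lfloor d\rfloor-1$ and $\eta\in(0,1)$. It remains to prove $T\ge c_d\ln^{(j)}(1/\beta)$. Every port has degree at least one. If $j=0$, at least $\eta N$ ports have degree exactly one, and (16) gives $T\ge\eta/\beta$.

Now let $j\ge1$. Put $K=4j(j+4)/\eta$ and $b=KT$. If $b\ge1/(2\beta)$, the claim is immediate. Otherwise (16) shows that every light port has degree at least two. At most $N/K$ ports are heavy, so
$$E^+\le dN-2N(1-1/K)\le(j-\eta/2)N .$$
Thus at least an $\eta/(2j)$ fraction of the servers have $d_r^+\le j-1$.

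Since $T\ge1$, (12) shows that at most a $2/K$ fraction of the servers have $\xi_r>KT$. At most a $(j+2)/K$ fraction have degree above $K$. These two fractions sum to $\eta/(4j)$. So some server $r$ has $d_r^+\le j-1$, $\xi_r\le KT$ and degree at most $K$.

Let $B=2+2\ln(1+K)$. For this server and $t\ge K^2T$,
$$\phi_r(t)\le3t(1+K)^{2t}\le e^{Bt},\qquad\text{and so}\qquad 2B\phi_r(t)\le e^{2Bt}.$$
Since $K^2T\ge b\,d_r^-$, Lemma 7 gives
$$1/\beta\le\phi_r^{(j)}(K^2T)\le\exp^{(j)}(2BK^2T).$$
Hence $T\ge\ln^{(j)}(1/\beta)/(2BK^2)$. ∎

## 6 Conclusion

The polynomial edge counts of [21] reflect the cost of assigning each job on arrival. When assignment may be delayed and the rates are known, the load costs $\log^*(1/\beta)$ edges per server in large systems. This is optimal for equal rates, $L\ge N$ and a small error $\epsilon\ge\beta$.

Our constants are large and have not been optimized. The guarantees concern the mean over all jobs, and jobs held in a reserve can wait much longer. We have not determined the order of $T_d$ at integer degrees $d\ge2$. It is also open whether a decentralized policy, or a graph chosen without knowing the arrival rates, can achieve the same dependence on the load.

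## Appendix A: Proof of Proposition 1

A job sent to a busy server waits at least $1/\mu_1$ in expectation. So at most a quarter of all jobs are sent to busy servers, and at least half are sent to idle ones.

Flow balance gives $\sum_r\mu(r)p_r\le(\beta+p_B)\mu_\Sigma$. The servers with $p_r>8(\beta+p_B)$ therefore have total service rate at most $\mu_\Sigma/8\le\lambda_\Sigma/4$. The other servers must receive jobs while idle at total rate at least $\lambda_\Sigma/4$. Each edge to such a server supplies at most $8(\beta+p_B)\lambda_\Sigma/L$ of this rate. Hence $|E|\ge L/(32(\beta+p_B))$. ∎

## Appendix B: Proof of Lemma 1

We use the existence of bounded-degree expanders (see, for example, [1]). There are absolute constants $d_1\ge1$ and $h\in(0,1]$ with the following property. For every $t$, some graph on $t$ vertices has maximum degree at most $d_1$ and at least $h\min(p,t-p)$ edges leaving every set of $p$ vertices.

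Let $s=\lceil2d_1/\eta\rceil$. Divide $\{1,\dots,n\}$ into $t=\lceil n/s\rceil$ nonempty groups of size at most $s$. Form a digraph by placing a directed cycle through each group with more than one element. Choose one representative from each group, and add an expander on the representatives, with each edge taken in both directions. Out-degrees are at most $d_1+1$. If $t\ge2$ then $t\le2n/s$, so in all cases there are at most $(1+\eta)n$ arcs.

Let $\mathcal S$ be a set of vertices that splits $a$ groups and contains $p$ representatives. Then $|\mathcal S|\le s(a+p)$ and $n-|\mathcal S|\le s(a+t-p)$. The number of arcs entering $\mathcal S$ is at least
$$a+h\min(p,t-p)\ge\frac hs\min(|\mathcal S|,n-|\mathcal S|).$$

Give each arc capacity $1/(d_1+1)$, and put $\gamma=h/(s(d_1+1))$. If $z\in[-\gamma,\gamma]^n$ sums to zero, then
$$\sum_{i\in\mathcal S}z_i\le\gamma\min(|\mathcal S|,n-|\mathcal S|),$$
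which is at most the capacity entering $\mathcal S$. By the max-flow min-cut theorem, some feasible flow has net inflow $z_i$ at each vertex $i$.

Join stream $i$ to pool $i$, and to pool $i'$ for each arc $i\to i'$. Route a job of stream $i$ to pool $i'\ne i$ with probability equal to the flow on that arc, and to pool $i$ otherwise. The outflow at each vertex is at most one, so this is a stochastic matrix. Its column sums are $1+z_i$. The graph has at most $(2+\eta)n$ edges and stream degrees at most $d_0=d_1+2$. ∎

## Appendix C: Proof of Corollary 1

Let $K_N=(e_N-N\log^*(1/\beta_N))/L_N$.

Given an asymptotically optimal sequence, apply Theorem 2(ii) with $\epsilon_N=\max(T-T^*,1/N)\to0$. Since $L_N\ge N$, we obtain $K_N\ge c/(\epsilon_N+\beta_N)-C\to\infty$.

Conversely, suppose that $K_N\to\infty$. With $C$ from Theorem 1, put
$$\epsilon_N=\max\Big\{\frac{2C}{K_N},\ \frac{C}{\beta_NN},\ \sqrt{\frac CN}\Big\}\to0 .$$
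For large $N$, Theorem 1 applies. It gives $T\le T^*+\epsilon_N$ with at most $N\log^*(1/\beta_N)+2CL_N/\epsilon_N\le e_N$ edges. ∎
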